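\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage[a4paper,total={6in,9in}]{geometry}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{\textbf{Remark}}[section]
\newtheorem{example}{\textbf{Example}}[section]
\newcommand{\bt}{{\bm{\theta}}}
\newcommand{\bT}{{\bm{\Theta}}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A short proof of the asymptotic breakdown bound for the minimum density power divergence functional under independent non-homogeneous setups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum density power divergence estimator is a standard robust method for independent non-homogeneous data, such as the responses of a fixed-design regression. Jana, Roy, Basu and Ghosh (2025) bounded the asymptotic breakdown point of the associated functional from below, under four assumptions. In this paper, we derive their theorem from one algebraic identity and one application of H\"older's inequality. The proof covers every tuning parameter $\alpha>0$, uses no auxiliary lemma, and shows that two of the four assumptions can be dropped. Like the original argument, it keeps the functional away from the boundary of the parameter space at each large sample size. We show by an example that the original assumptions do not make this separation uniform in the sample size, and we give two further conditions that do.
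\end{abstract}

\section{Introduction}
Minimum divergence methods fit a parametric model by making it as close as possible to the distribution of the data, and the choice of divergence decides how the fit reacts to outliers. The density power divergence (DPD) of \cite{basu1998} is a common choice, since its tuning parameter $\alpha$ trades the efficiency of maximum likelihood for robustness. \cite{ghosh2013} carried the method over to independent non-homogeneous (INH) observations, whose distributions differ but share a parameter.

The global robustness of such a method is measured by its breakdown point \citep{hampel1971}. For identically distributed data, \cite{park2004} studied the asymptotic breakdown point (ABP) of minimum disparity estimators, and \cite{roy2023} adapted their approach to the S-divergences, which include the DPD. Under the INH setup, \cite{ghosh2013} treated location parameters. \citet[Theorem 3.1]{jana2025} then obtained a lower bound on the ABP of the minimum DPD functional (MDPDF) for general parametric models. Later work concerns regression neural networks \citep{ghosh2026} and wider families of divergences for identically distributed data \citep{roy2026}. The only proof of the general INH theorem known to us is the original one. It evaluates the limiting divergence from the contaminated densities twice: along a parameter sequence approaching the boundary, and at the true parameter. Each evaluation has its own partition of the sample space and relies repeatedly on a convergence lemma of \cite{roy2023}.

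Here we show that neither limit is needed. We subtract the two divergences \emph{before} passing to the limit. The term that is non-linear in the contaminated density, which is what the partitions serve to control, then cancels. Three terms remain. The first is eventually positive by the main hypothesis of the theorem, the second is non-negative, and the third tends to zero by H\"older's inequality.

The ingredients are not new. Comparing the criterion near the boundary with its value at a fixed point is classical \citep[see, e.g.,][]{huber1984} and is also the plan of \cite{jana2025}. That the DPD objective is affine in the data distribution, up to a term free of the parameter, goes back to \cite{basu1998}. Arguments based on the smallness of a cross integral between a density and a power of another appear in \cite{fujisawa2008}. \cite{roy2023} and \cite{jana2025} apply H\"older's inequality to such integrals when checking their assumptions in location models. Our contribution is to show that these ingredients suffice for the general theorem.\\

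\noindent\textbf{Organization of the paper}: Section \ref{prelim} fixes the notation and the meaning of breakdown. Section \ref{main} states the theorem and then treats the separate question of uniformity in the sample size. Section \ref{appl} revisits three regression models, and Section \ref{concl} concludes. The proofs are in Appendices \ref{proofs} and \ref{verif}; the whole proof of the main theorem is Appendix \ref{pf-main}.

\section{Preliminary concepts}\label{prelim}
\subsection{The DPD and the minimum DPD functional}
Fix $\alpha>0$ and put $c=1+1/\alpha$. All densities are taken with respect to a measure $\lambda$, which is Lebesgue or counting measure. For non-negative $f,g\in L^{1+\alpha}(\lambda)$, write $M_f=\int f^{1+\alpha}d\lambda$ and define the DPD by
\[
d_\alpha(g,f)=M_f-c\int f^\alpha g\,d\lambda+\frac1\alpha M_g .
\]
It is non-negative by Young's inequality, and $d_1(g,f)=\int(f-g)^2d\lambda$.

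The $i$-th observation has true density $g_i$ and model densities $f_{i,\bt}$, $\bt\in\bT\subseteq\mathbb R^d$. Given contaminating densities $k_{i,m}$, $m\ge1$, and a proportion $\epsilon$, let $g_{i,\epsilon,m}=(1-\epsilon)g_i+\epsilon k_{i,m}$. The MDPDF at the contaminated densities, denoted by $\bt_m^{(n)}$, is any minimizer over $\bT$ of
\[
D_{n,m}(\bt)=\frac1n\sum_{i=1}^n d_\alpha(g_{i,\epsilon,m},f_{i,\bt}).
\]
As usual, its existence is presupposed. Our proofs use only that $D_{n,m}(\bt_m^{(n)})$ does not exceed the value of $D_{n,m}$ at the true parameter.

We omit the index $i$ to denote vectors of functions, as in $g=(g_1,\dots,g_n)$, $f_\bt$ and $k_m$. Operations on such vectors are componentwise. For a non-negative vector $u$, put
\[
\av{u}=\frac1n\sum_{i=1}^n\int u_i\,d\lambda,\qquad \|u\|=\av{u^{1+\alpha}}^{1/(1+\alpha)}.
\]
Since $\av{\cdot}$ is an integral over pairs $(i,y)$, H\"older's inequality reads $\av{u^\alpha v}\le\|u\|^\alpha\|v\|$.

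\subsection{Definitions of the asymptotic breakdown point}\label{defs}
The closure $\overline{\bT}$ and the boundary $\partial\bT$ are taken in the compact space $[-\infty,\infty]^d$. In the proof of their theorem, \citet[Appendix A.1]{jana2025} take breakdown at $\epsilon$ to mean that, for some contaminating sequences and some $\bt_\infty\in\partial\bT$,
\begin{equation}\label{bd}
\bt_m^{(n)}\to\bt_\infty\ \text{ as } m\to\infty,\quad\text{for all sufficiently large } n.
\end{equation}
The ABP is the supremum of the $\epsilon\in[0,1/2]$ at which there is no breakdown. We use the term in this sense. As in their theorem, the contaminating sequences range over those that satisfy the stated assumptions.

Let $|\cdot|$ be the Euclidean norm. We metrize $[-\infty,\infty]^d$ by $\rho(\bt,\bt')=|\arctan\bt-\arctan\bt'|$, with $\arctan$ applied to each coordinate, and set
\[
r_n(\epsilon)=\liminf_{m\to\infty}\rho\big(\bt_m^{(n)},\partial\bT\big).
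\]
By compactness, $r_n(\epsilon)>0$ exactly when no subsequence of $\{\bt_m^{(n)}\}_{m\ge1}$ converges to a boundary point. If this holds for all large $n$, then \eqref{bd} is excluded.

The displayed definition of the ABP in \citet[Eq.~(4)]{jana2025} expresses the absence of breakdown as
\begin{equation}\label{unif}
\inf_{\bt_\infty\in\partial\bT}\ \liminf_{n\to\infty}\ \liminf_{m\to\infty}\big|\bt_m^{(n)}-\bt_\infty\big|>0,
\end{equation}
and their proof identifies the failure of \eqref{unif} with \eqref{bd}. Read literally, however, \eqref{unif} also asks for uniformity in $n$, so we treat it separately. Since $\rho$ never exceeds the Euclidean distance, \eqref{unif} follows from $\liminf_n r_n(\epsilon)>0$.

\section{Asymptotic breakdown point analysis under the INH setup}\label{main}
Throughout, the model is correctly specified: $g_i=f_{i,\bt_0}$ for all $i$, with $\bt_0\in\bT\setminus\partial\bT$. Write $q_\alpha(x)=1-cx$. The four assumptions of \cite{jana2025}, with their labels, are as follows.

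\begin{enumerate}[label=(B\arabic*),ref=(B\arabic*)]
\item\label{B1} If $S\subset\bT\setminus\partial\bT$ is compact, then $\int\min\{f_{i,\bt},k_{i,m}\}d\lambda\to0$ as $m\to\infty$, uniformly in $\bt\in S$ and in $i$.
\item\label{B2} If $\bt_m\to\bt_\infty\in\partial\bT$, then $\int\min\{g_i,f_{i,\bt_m}\}d\lambda\to0$, uniformly in $i$.
\item\label{B3} Both $\sup_i\limsup_m M_{k_{i,m}}$ and $\sup_i\sup_{\bt}M_{f_{i,\bt}}$ are finite.
\item\label{B4} For some $\epsilon_\alpha\in(0,1/2]$, each $\epsilon\in[0,\epsilon_\alpha)$ and all sufficiently large $n$, every sequence $\bt_m\to\bt_\infty\in\partial\bT$ satisfies
\begin{equation}\label{B4eq}
\liminf_{m\to\infty}\frac1n\sum_{i=1}^n d_\alpha(\epsilon k_{i,m},f_{i,\bt_m})
>\frac{\epsilon^{1+\alpha}}{\alpha}\limsup_{m\to\infty}\av{k_m^{1+\alpha}}+q_\alpha(1-\epsilon)\av{g^{1+\alpha}}.
\end{equation}
\end{enumerate}

The next result is Theorem 3.1 of \cite{jana2025}, with Assumption \ref{B1} removed and with breakdown excluded along subsequences as well. It is proved in Appendix \ref{pf-main}.

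\begin{theorem}\label{th-main}
Let $\alpha>0$ and suppose that Assumptions \ref{B2}--\ref{B4} hold. Then, for each $\epsilon\in[0,\epsilon_\alpha)$, we have $r_n(\epsilon)>0$ for all sufficiently large $n$. In particular, the ABP of the MDPDF is at least $\epsilon_\alpha$.
\end{theorem}

\begin{remark}\label{rem-seq}
The proof handles one $n$ and one sequence $\bt_m$ at a time. It uses only \eqref{B4eq}, the boundedness of the norms, and $\int\min\{g_i,f_{i,\bt_m}\}d\lambda\to0$ for each $i\le n$. Hence the uniformity in \ref{B2} is not needed. Moreover, a particular type of breakdown, such as the explosion of a scale, is excluded once these facts are checked for sequences of that type.
\end{remark}

\begin{remark}\label{rem-B3}
For $\epsilon>0$, Assumption \ref{B3} can also be dropped, provided that each density lies in $L^{1+\alpha}$, so that the divergences are defined. The proof needs it only to bound $\|f_\bt\|$ at the minimizers $\bt=\bt_m^{(n)}$. At such a point, $D_{n,m}(\bt)\le D_{n,m}(\bt_0)$ and H\"older's inequality give
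\[
\|f_\bt\|^{1+\alpha}\le\|g\|^{1+\alpha}+c\|f_\bt\|^\alpha\|g_{\epsilon,m}\|,
\quad\text{whence}\quad
\|f_\bt\|\le\|g\|+c\|g_{\epsilon,m}\|.
\]
The right side is bounded in $m$, because the strict inequality \eqref{B4eq} forces $\limsup_m\|k_m\|<\infty$.
\end{remark}

We now turn to the literal reading of \eqref{unif}. It does not follow from \ref{B1}--\ref{B4}, even when all the densities are bounded by one.

\begin{example}\label{ex}
Take $\alpha=1$, $\bT=(-1,1)$, $\theta_0=0$ and any $\tau\in(0,1/2)$. On the real line, let $k_{i,m}=\bm1_{(-m-1,-m)}$ and
\[
f_{i,\theta}=w_i(\theta)\,\bm1_{(0,1/i)}+\frac{1}{i^2}\Big(1-\frac{w_i(\theta)}{i}\Big)\bm1_{(i^2(2+\theta),\,i^2(3+\theta))},
\]
where $w_i(\theta)=\min\{1-\tau|\theta|,\ i(1-|\theta|)\}$. Assumptions \ref{B1}--\ref{B4} hold with $\epsilon_\alpha=1/2$, yet \eqref{unif} fails for every $\epsilon\in[\tau,1/2]$. The minimizers lie in the interior for each large $n$, but they drift to the boundary as $n$ grows. Appendix \ref{verif} gives the details. \qed
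\end{example}

Uniformity in $n$ therefore requires further hypotheses. The following two are enough.

\begin{enumerate}[label=(U\arabic*),ref=(U\arabic*)]
\item\label{U1} $\sup_i\sup_\bt\int_{\{f_{i,\bt}>t\}}f_{i,\bt}^{1+\alpha}d\lambda\to0$ as $t\to\infty$.
\item\label{U2} If $\epsilon\in[0,\epsilon_\alpha)$, $n_j\to\infty$ and $\bt_j\to\bt_\infty\in\partial\bT$, then
\[
\liminf_{j\to\infty}\frac1{n_j}\sum_{i=1}^{n_j}\big\{M_{f_{i,\bt_j}}-q_\alpha(1-\epsilon)M_{g_i}\big\}>0.
\]
\end{enumerate}

Assumption \ref{U1} holds whenever the model densities are uniformly bounded. For $\alpha\le1$ and $\epsilon<1/2$ we have $q_\alpha(1-\epsilon)<0$, so \ref{U2} holds as soon as $n^{-1}\sum_{i\le n}M_{g_i}$ stays away from zero. In a location model, \ref{U2} holds for every $\alpha>0$, because each summand equals the constant $c(1-\epsilon)M_{g_1}$. The next theorem is proved in Appendix \ref{pf-unif} from the same identity as Theorem \ref{th-main}.

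\begin{theorem}\label{th-unif}
Let $\alpha>0$ and suppose that Assumptions \ref{B1}--\ref{B4}, \ref{U1} and \ref{U2} hold. Then $\liminf_n r_n(\epsilon)>0$, and hence \eqref{unif} holds, for each $\epsilon\in[0,\epsilon_\alpha)$.
\end{theorem}

Neither \ref{U1} nor \ref{U2} can be omitted from this statement; see Appendix \ref{verif}.

\section{Applications to fixed-design regression setups}\label{appl}
\cite{jana2025} study exploding-type breakdown in normal, Poisson and exponential regression. There the normal variance, or the Poisson or exponential mean, tends to infinity for both the contaminating and the model densities. In all three cases, for each $i$,
\[
\sup_y k_{i,m}(y)\to0\quad\text{and}\quad\sup_y f_{i,\bt_m}(y)\to0\qquad\text{as } m\to\infty .
\]
For the Poisson law, this follows from Stirling's formula at the mode.

These two limits give everything listed in Remark \ref{rem-seq}. Dominated convergence yields $\int\min\{g_i,f_{i,\bt_m}\}d\lambda\to0$. Since $M_f\le(\sup f)^\alpha$ for any density $f$, both $M_{f_{i,\bt_m}}$ and $M_{k_{i,m}}$ tend to zero. For $\alpha\le1$ and $\epsilon<1/2$, the right side of \eqref{B4eq} is then negative, while its left side is non-negative.

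Hence, for $0<\alpha\le1$, these contaminations cause no breakdown of this type below $\epsilon=1/2$. This recovers the bounds of \cite{jana2025} for the normal and exponential models. It improves their bound for the Poisson model, which was based on $M_{k_{i,m}}\le1$.

\section{Conclusion}\label{concl}
The breakdown bound for the MDPDF rests on two facts. The difference of two values of the objective is affine in the data density, and the cross integral between the true density and an escaping model density vanishes. At a fixed sample size, the contamination need not be singular to the model, and non-homogeneity adds no difficulty. Non-homogeneity matters when the distance from the boundary must be bounded below uniformly in the sample size, as Example \ref{ex} and Theorem \ref{th-unif} show.

\appendix
\section*{Appendix}
\section{Proof of the results}\label{proofs}
\subsection{Proof of Theorem \ref{th-main}}\label{pf-main}
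Fix $\epsilon\in[0,\epsilon_\alpha)$ and any $n$ large enough for \ref{B4}. By \ref{B3} and H\"older's inequality, all the integrals below are finite for large $m$. On subtracting $D_{n,m}(\bt_0)$ from $D_{n,m}(\bt)$, the terms $\alpha^{-1}\av{g_{\epsilon,m}^{1+\alpha}}$ cancel. Since $f_{\bt_0}=g$, we are left with
\begin{equation}\label{id}
D_{n,m}(\bt)-D_{n,m}(\bt_0)=\Delta_m(\bt)+c\epsilon\av{g^\alpha k_m}-c(1-\epsilon)\av{f_\bt^\alpha g},
\end{equation}
where
\begin{align*}
\Delta_m(\bt)&=\av{f_\bt^{1+\alpha}}-c\epsilon\av{f_\bt^\alpha k_m}-q_\alpha(1-\epsilon)\av{g^{1+\alpha}}\\
&=\frac1n\sum_{i=1}^n d_\alpha(\epsilon k_{i,m},f_{i,\bt})-\frac{\epsilon^{1+\alpha}}{\alpha}\av{k_m^{1+\alpha}}-q_\alpha(1-\epsilon)\av{g^{1+\alpha}}.
\end{align*}

Suppose that $r_n(\epsilon)=0$, so that a subsequence of the minimizers tends to some $\bt_\infty\in\partial\bT$. Repeat its terms to fill the missing indices. This gives a sequence $\bt_m\to\bt_\infty$ such that $\bt_m$ minimizes $D_{n,m}$ for infinitely many $m$.

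Put $\bt=\bt_m$ in \eqref{id}. The first term on the right has a positive lower limit by \ref{B4}, and the second is non-negative. For the third, write $f=f_{\bt_m}$ and $h=\min\{f,g\}$. At every point $h$ equals $f$ or $g$, so H\"older's inequality gives
\begin{equation}\label{holder}
\av{f^\alpha g}\le\av{h^\alpha g}+\av{f^\alpha h}\le\|h\|^\alpha\|g\|+\|f\|^\alpha\|h\|.
\end{equation}
By \ref{B2}, $\av h\to0$, so $h\to0$ in measure. Since $h^{1+\alpha}\le g^{1+\alpha}$, dominated convergence gives $\|h\|\to0$. As $\|f\|$ is bounded by \ref{B3}, the third term tends to zero.

Thus $D_{n,m}(\bt_m)>D_{n,m}(\bt_0)$ for all large $m$, which contradicts minimality. \qed

\subsection{Proof of Theorem \ref{th-unif}}\label{pf-unif}
Fix $\epsilon\in[0,\epsilon_\alpha)$. By \ref{B3} there is a constant $R$ such that, for each $n$, we have $\|f_\bt\|\le R$ for all $\bt$ and $\|k_m\|\le R$ for all large $m$.

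If the conclusion fails, Theorem \ref{th-main} provides $n_j\to\infty$ with $0<r_{n_j}(\epsilon)<1/j$. For fixed $j$ and all large $m$, the point $\bt_m^{(n_j)}$ lies in
\[
\big\{\bt\in\overline{\bT}:\rho(\bt,\partial\bT)\ge r_{n_j}(\epsilon)/2\big\},
\]
which is a compact subset of $\bT\setminus\partial\bT$. So \ref{B1} lets us choose $m_j$ such that $\bt_j=\bt_{m_j}^{(n_j)}$ satisfies
\[
\rho(\bt_j,\partial\bT)<1/j,\qquad \av{\min\{f_{\bt_j},k_{m_j}\}}<1/j,\qquad\|k_{m_j}\|\le R.
\]
Here and below, the averages run over $i\le n_j$. After passing to a subsequence, $\bt_j$ converges to a point of $\partial\bT$. The uniformity in \ref{B2} then gives $\av{\min\{f_{\bt_j},g\}}\to0$.

Write $f=f_{\bt_j}$, let $v$ stand for either $g$ or $k_{m_j}$, and put $h=\min\{f,v\}$. In both cases $\av h\to0$. For every $t>0$,
\[
\av{h^{1+\alpha}}\le t^\alpha\av h+\av{f^{1+\alpha}\bm1_{\{f>t\}}}.
\]
Letting $j\to\infty$ and then $t\to\infty$, we obtain $\|h\|\to0$ from \ref{U1}. Inequality \eqref{holder}, with $v$ in place of $g$, now gives $\av{f^\alpha v}\to0$. Therefore \eqref{id} yields
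\[
0\ge D_{n_j,m_j}(\bt_j)-D_{n_j,m_j}(\bt_0)\ge\av{f_{\bt_j}^{1+\alpha}}-q_\alpha(1-\epsilon)\av{g^{1+\alpha}}-o(1),
\]
which contradicts \ref{U2}. \qed

\section{Verification of Example \ref{ex}}\label{verif}
The two intervals in the definition of $f_{i,\theta}$ are disjoint and carry masses $w_i(\theta)/i$ and $1-w_i(\theta)/i$, so $f_{i,\theta}$ is a density. All the densities are bounded by one, which gives \ref{B3} and \ref{U1}. The contamination is supported on the negative half-line and the model on the positive one, which gives \ref{B1}. Each of the two parts of $f_{i,\theta}$ contributes at most $1-|\theta|$ to $\int\min\{g_i,f_{i,\theta}\}d\lambda$, which gives \ref{B2}. Finally, the left side of \eqref{B4eq} is at least $\epsilon^2$ and its right side is $\epsilon^2+(2\epsilon-1)\av{g^2}$. Hence \ref{B4} holds with $\epsilon_\alpha=1/2$.

Fix $\epsilon\in[\tau,1/2]$. Since $d_1$ is the squared $L^2$ distance and $w_i(0)=1$,
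\[
Q_n(\theta):=n\{D_{n,m}(\theta)-\epsilon^2\}=\sum_{i=1}^n\left\{\frac{(w_i(\theta)-1+\epsilon)^2}{i}+b_i(\theta)\right\},
\qquad 0\le b_i(\theta)\le\frac{2}{i^2},
\]
where $b_i(\theta)$ is the contribution of the half-line $(1,\infty)$. The function $Q_n$ does not depend on $m$ and extends continuously to $[-1,1]$.

Let $0<\delta<1$. If $|\theta|\le1-\delta/2$ and $i\ge2/\delta$, then $w_i(\theta)=1-\tau|\theta|$. Also $w_i(\pm1)=0$. Consequently, as $n\to\infty$,
\begin{align*}
Q_n(\theta)&=(\epsilon-\tau|\theta|)^2\log n+O(1)\quad\text{uniformly for }|\theta|\le1-\delta/2,\\
Q_n(\pm1)&=(1-\epsilon)^2\log n+O(1).
\end{align*}
The coefficient $(\epsilon-\tau|\theta|)^2$ is strictly decreasing in $|\theta|\in[0,1]$, and its value at zero is $\epsilon^2\le(1-\epsilon)^2$. So, for large $n$, $Q_n(1-\delta/2)$ is smaller than $Q_n(\pm1)$ and than every value of $Q_n$ on $|\theta|\le1-\delta$. Minimizers therefore exist in $\bT$, and all of them satisfy $1-\delta<|\theta|<1$. Since $\delta$ is arbitrary, the iterated lower limit in \eqref{unif} vanishes at $\theta_\infty=1$ or at $\theta_\infty=-1$, whichever minimizers are chosen. In particular, \ref{U2} cannot be omitted from Theorem \ref{th-unif}.

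To see that \ref{U1} cannot be omitted either, replace $f_{i,\theta}(y)$ by $if_{i,\theta}(iy)$. The verification of \ref{B1}, \ref{B2} and \ref{B4} is unchanged. Now $M_{f_{i,\theta}}\le2$ and $M_{g_i}\ge1$, so \ref{B3} and \ref{U2} hold. The $i$-th summand of $Q_n$ is multiplied by $i$. The two expansions above therefore hold with $n$ in place of $\log n$ and with error $O(\log n)$, and \eqref{unif} fails as before. \qed

\end{document}
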